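\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\abstractname}{Summary}

\newcommand{\mufo}{\mu^{\downarrow}_{\mathrm{d}\omega}}
\newcommand{\TT}{\mathtt{tt}}
\newcommand{\FF}{\mathtt{ff}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Varo}{\mathit{Var}_{\omega}}
\newcommand{\Vtt}{V_{\TT}}
\newcommand{\At}{\mathit{At}}
\newcommand{\lfp}{\mathrm{lfp}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\Fsw}{F_{\sigma,w}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Dat}{\mathbb{D}}
\newcommand{\neXt}{\mathord{\mathsf{X}}}
\newcommand{\Down}{\mathord{\downarrow}}
\newcommand{\Up}{\mathord{\uparrow}}
\newcommand{\sem}[1]{[\![#1]\!]}
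\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\by}[1]{\xrightarrow{#1}}
\newcommand{\Buchi}{B\"uchi}

\title{A One-Lemma Proof That Disjunctive Mu-Calculus with the Freeze
Quantifier Is Equivalent to \Buchi\ Register Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \Buchi\ register automaton (BRA) is a nondeterministic automaton on
infinite data words that stores input data values in finitely many
registers and tests them for equality.
Takata, Onishi, Senda and Seki introduced $\mufo$-calculus, a disjunctive
fixed-point logic with the freeze quantifier, and proved that it defines
exactly the languages recognized by BRA.
Their proof restricts each formalism to a special form and gives a
separate correctness argument for each transformation.
In this paper, we derive both transformations from one short lemma, which
gives a syntactic condition for an automaton and a system of equations to
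be equivalent.
The proof applies directly to arbitrary systems and arbitrary BRA, and it
preserves the number of registers.
It needs no normal form, no approximation of fixed points, no elimination
of $\varepsilon$-rules and no simulation between automata.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Register automata (RA)~\cite{KF94} recognize words whose positions carry
values from an infinite domain.
In temporal logic, the role of the registers is played by the freeze
quantifier, which has been added to linear temporal logic
(LTL)~\cite{DL09} and to modal $\mu$-calculus~\cite{JL07}.
These logics express properties that no nondeterministic RA recognizes.
For automata-based model checking, one therefore looks for fragments that
match the automata exactly.

Takata, Onishi, Senda and Seki found such a fragment, first for finite
words~\cite{TOSS23} and then for infinite words~\cite{TOSS24}.
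The latter is called $\mufo$-calculus, and the main result
of~\cite{TOSS24} is its equivalence with \Buchi\ RA (BRA).
More recently, Pi\'orkowski~\cite{Pio26} related RA with guessing to a
different logic, a variant of monadic second-order logic.

The only proof we know of the result of~\cite{TOSS24} is the original one,
which its authors also checked in Coq.
It first puts a system of equations into a normal form, by a lemma whose
proof is referred to~\cite{TOSS23}.
It then uses continuity to write the least solution as a union of
approximants, and compares these with finite computations by two
inductions of three cases each.
A pigeonhole argument extends the comparison to infinite computations.
For the converse, the automaton must first be freed of
$\varepsilon$-rules and of states without outgoing rules.
It is then turned into a system, the system is turned back into an
automaton by an extension of the first construction, and the two automata
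are shown to simulate each other.

In this paper, we give a simpler proof of the same result.
We use one syntactic relation that serves both directions: an automaton
\emph{presents} a system if, roughly, the formula attached to each state
is the disjunction of the rules leaving that state.
In this situation the finite computations and the semantics of the logic
are governed by the same equation, and the equivalence follows by a direct
check (Lemma~\ref{lemma:main}).
It is then a matter of inspection that every system is presented by a BRA
(Theorem~\ref{th:to-ra}), and that every BRA presents a system once some
rules and states that are never used are added (Theorem~\ref{th:to-mu}).
Thus the normal form, the approximants, the preprocessing of automata and
the second correctness argument all disappear.

The ingredients have the following origins.
From~\cite[Lemmas 2 and 3]{TOSS24} we keep the view of the least solution
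as a reachability relation and the final pigeonhole step.
Padding an equation with a false disjunct is also suggested there.
That the paths of an automaton give the least solution of right-linear
equations is classical~\cite{Ard61,Con71}.
Taking subformulas as states is standard~\cite{Wil01,DL09}; the canonical
systems of Das and De~\cite{DD24} are a close relative over finite
alphabets.
Our expansions of states are analogous to Antimirov's linear
forms~\cite{Ant96}.
What we add is the arrangement of these ideas into a single lemma that
covers both transformations.

\section{Preliminaries}
\label{sec:prelim}

Sections~\ref{sec:prelim}--\ref{sec:bra} recall the definitions
of~\cite{TOSS24} in a notation shared by the logic and the automata.

Let $\Nat=\{1,2,\ldots\}$ and $[k]=\{1,\ldots,k\}$, where $k$ is the
number of registers.
Fix a finite set $\At$ of atomic propositions and a countable set $\Dat$
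of data values with a distinguished element~$\bot$.
A \emph{data word} is an infinite sequence $w=(b_1,d_1)(b_2,d_2)\ldots$
with $b_i\subseteq\At$ and $d_i\in\Dat$.
For an \emph{assignment} $\theta\in\Dat^k$ and $R\subseteq[k]$, we write
$\theta[R\leftarrow d]$ for the result of storing $d$ in all registers
of~$R$.
A \emph{point} is a pair $c=(i,\theta)$ of a position $i\in\Nat$ and an
assignment.
The initial point is $c_0=(1,\bot^k)$, and $c<c'$ means that the position
of $c$ is smaller than that of~$c'$.

\emph{Basic formulas} are given by
\[
  \phi ::= \TT \mid \FF \mid p \mid \neg p \mid \Up_r \mid \neg\Up_r
  \mid \phi\land\phi \qquad (p\in\At,\ r\in[k]).
\]
At a point $(i,\theta)$ of $w$, the formula $p$ holds iff $p\in b_i$, and
$\Up_r$ holds iff $\theta(r)=d_i$.
The other symbols have their Boolean meaning.

A \emph{label} $a$ is either $\varepsilon$ or a pair $(\phi,R)$ of a basic
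formula and a set $R\subseteq[k]$.
Given $w$, labels act partially on points.
We put $c\cdot\varepsilon=c$ and
\[
  (i,\theta)\cdot(\phi,R)=(i+1,\theta[R\leftarrow d_i])
  \quad\text{if $\phi$ holds at $(i,\theta)$,}
\]
and leave the latter undefined if $\phi$ fails.

\section{Disjunctive $\mu$-calculus with the freeze quantifier}
\label{sec:logic}

\begin{definition}
\label{def:system}
The \emph{formulas} over a finite set $\Var$ of variables are
\[
  \psi ::= V \mid \psi\lor\psi \mid \Down_R\neXt\psi\land\phi \mid \TT
  \qquad (V\in\Var,\ R\subseteq[k],\ \phi\text{ basic}).
\]
A \emph{system} $\sigma$ of $\mufo$-calculus assigns a formula $\sigma(V)$
to each $V\in\Var$.
It comes with a \emph{main variable} and a set $\Varo\subseteq\Var$ of
\emph{$\omega$-variables}.
It is required that $\Varo$ contain a variable $\Vtt$ with
$\sigma(\Vtt)=\TT$, and that no $\omega$-variable have the same right-hand
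side as another variable.
\end{definition}

We write $\dia{\phi,R}\psi$ for $\Down_R\neXt\psi\land\phi$, and
$\dia{\varepsilon}\psi$ for $\psi$ itself.
The basic formula $\phi$ is not counted among the subformulas of
$\dia{\phi,R}\psi$.

Fix a data word $w$.
A \emph{segment} is a tuple $(c;c',x)=(i,\theta;j,\theta',x)$ of two
points with $i\le j$ and an $\omega$-variable~$x$.
For a label $a$, a set $S$ of segments and a formula $\psi$, let
\begin{align*}
  \pre_a(S) &= \{(c;c',x)\mid c\cdot a \text{ is defined and }
     (c\cdot a;c',x)\in S\},\\
  I(\psi) &= \{(c;c,\psi)\mid c\text{ a point}\}
     \ \text{ if }\psi\in\Varo,\quad\text{and }
     I(\psi)=\emptyset\text{ otherwise},\\
  T &= \{(i,\theta;j,\theta,\Vtt)\mid i\le j,\ \theta\in\Dat^k\}.
\end{align*}

\begin{definition}
\label{def:semantics}
An \emph{environment} $u$ maps each variable to a set of
segments.\footnote{%
  Environments in~\cite{TOSS24} may also contain tuples with $i>j$.
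  The updating mapping neither reads nor produces them, so the fixed
  points are the same.
  The side condition $i<j$ imposed there on $\neXt$ is automatic here,
  because $i+1\le j$.}
It extends to formulas by
\begin{align*}
  \sem{V}_u &= u(V), &
  \sem{\psi_1\lor\psi_2}_u &= \sem{\psi_1}_u\cup\sem{\psi_2}_u,\\
  \sem{\TT}_u &= T, &
  \sem{\dia{\phi,R}\psi}_u &= \pre_{(\phi,R)}(\sem{\psi}_u).
\end{align*}
The \emph{updating mapping} of $\sigma$ is
$\Fsw(u)(V)=I(V)\cup\sem{\sigma(V)}_u$.
Its least fixed point under pointwise inclusion is denoted by
$\lfp(\Fsw)$.
\end{definition}

The proof below exhibits this least fixed point, so its existence needs no
separate argument.

\begin{definition}
\label{def:sat}
Let $x_0$ be the main variable of $\sigma$.
We write $w\models\sigma$ if there are $x_1,x_2,\ldots\in\Varo$ and points
$c_1,c_2,\ldots$ with $c_0<c_1<c_2<\cdots$ such that
\[
  (c_n;c_{n+1},x_{n+1})\in\lfp(\Fsw)(x_n)\qquad\text{for all }n\ge0.
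\]
Let $L(\sigma)=\{w\mid w\models\sigma\}$.\footnote{%
  This is the recursive clause of~\cite[Definition~5]{TOSS24}, unfolded
  into an infinite chain as prescribed there.}
\end{definition}

\section{\Buchi\ register automata}
\label{sec:bra}

\begin{definition}
A \emph{$k$-BRA} $\calA=(Q,q_0,\delta,F)$ consists of a finite set $Q$ of
states, an initial state $q_0$, a finite set $\delta$ of \emph{rules}
$q\by{a}q'$ with $q,q'\in Q$ and $a$ a label, and a set $F\subseteq Q$ of
accepting states.
On a data word $w$, it has a \emph{step} $(q,c)\vdash(q',c\cdot a)$
whenever $q\by{a}q'$ is a rule and $c\cdot a$ is defined.
A \emph{computation} is a sequence of consecutive steps.
The automaton \emph{accepts} $w$ if
\[
  (q_0,c_0)\vdash^*(q_F,c_1)\vdash^*(q_F,c_2)\vdash^*\cdots
\]
for some $q_F\in F$ and points $c_1<c_2<\cdots$.
The set of accepted words is $L(\calA)$.\footnote{%
  In~\cite{TOSS24} the position $i$ is represented by the suffix of $w$
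  starting at~$i$.
  We record $i$ itself, so that $c_1<c_2<\cdots$ expresses progress also
  on periodic words, as intended.}
\end{definition}

\section{Transformation from $\mufo$-calculus into \Buchi\ RA}
\label{sec:to-ra}

In both transformations, the constant $\TT$ is handled by the three rules
\[
  \delta_{\TT}=\{\,\Vtt\by{\varepsilon}\TT,\quad
    \TT\by{(\TT,\emptyset)}\TT,\quad \TT\by{\varepsilon}\Vtt\,\}.
\]

\begin{theorem}
\label{th:to-ra}
Let $\sigma$ be any system with $k$ registers and main variable $x_0$.
Let $Q$ consist of the variables and all subformulas of the right-hand
sides.
Let $\delta$ consist of $\delta_{\TT}$ and all rules of the forms
\[
  V\by{\varepsilon}\sigma(V),\qquad
  \psi_1\lor\psi_2\by{\varepsilon}\psi_h\ \ (h=1,2),\qquad
  \dia{\phi,R}\psi\by{(\phi,R)}\psi
\]
whose source is in $Q$.
Then the $k$-BRA $\calA_\sigma=(Q,x_0,\delta,\Varo)$ satisfies
$L(\calA_\sigma)=L(\sigma)$.
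\end{theorem}

We obtain this theorem, and later its converse, from
Lemma~\ref{lemma:main} below.
Consider an automaton whose states are formulas.
If $q\by{a_1}q_1,\ldots,q\by{a_m}q_m$ is a nonempty list of all rules
leaving $q$, possibly with repetitions, we call
\[
  \dia{a_1}q_1\lor\cdots\lor\dia{a_m}q_m,
\]
bracketed in any way, an \emph{expansion} of $q$.

\begin{definition}
\label{def:present}
A $k$-BRA $\calA=(Q,q_0,\delta,F)$ \emph{presents} a system $\sigma$ if
the following hold.
\begin{enumerate}[label=(P\arabic*),itemsep=0pt,leftmargin=3em]
\item $Q$ is a set of formulas over $\Var$ that includes
  $\Var\cup\{\TT\}$, the state $q_0$ is the main variable, and $F=\Varo$.
\item The rules leaving $\Vtt$ and $\TT$ are exactly those of
  $\delta_{\TT}$.
\item For each variable $V$, the formula $\sigma(V)$ is an expansion
  of~$V$.
\item Each state $q\notin\Var\cup\{\TT\}$ is an expansion of itself, and
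  its rules lead to proper subformulas of~$q$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lemma:main}
If $\calA$ presents $\sigma$, then $L(\calA)=L(\sigma)$.
\end{lemma}

\begin{proof}
Fix $w$.
For $q\in Q$, define the set of segments
\[
  P(q)=\{(c;c',x)\mid x\in F,\ (q,c)\vdash^*(x,c')\}.
\]
A finite computation is either empty or one step followed by a shorter
computation.
Hence $P$ solves the equations
\begin{equation}
\label{eq:paths}
  S(q)=I(q)\cup\bigcup_{q\by{a}q'}\pre_a(S(q'))\qquad(q\in Q),
\end{equation}
and, by induction on the length of the computation, $P$ is contained in
every solution~$S$.
On the side of the logic, Definition~\ref{def:semantics} gives, for every
environment $u$ and every expansion $\psi$ of~$q$,
\begin{equation}
\label{eq:expansion}
  \sem{\psi}_u=\bigcup_{q\by{a}q'}\pre_a(\sem{q'}_u).
\end{equation}
We show that the restriction $\rho$ of $P$ to $\Var$ is $\lfp(\Fsw)$.

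\smallskip
(\emph{$\rho$ is a fixed point.})
We have $\sem{q}_\rho=P(q)$ for all $q\in Q$, by induction on the
formula~$q$.
For a variable, this is the definition of~$\rho$.
For $\TT$, the rules of $\delta_{\TT}$ reach $\Vtt$, and no other
accepting state, at the current and every later position with the
registers unchanged; so $P(\TT)=T$.
For any other $q$ we have $I(q)=\emptyset$, and (P4) with the induction
hypothesis turns \eqref{eq:expansion} for $\psi=q$ into the right-hand
side of \eqref{eq:paths} for $S=P$.
Now (P3), \eqref{eq:expansion} and \eqref{eq:paths} yield
\[
  \Fsw(\rho)(V)=I(V)\cup\bigcup_{V\by{a}q'}\pre_a(P(q'))=\rho(V).
\]

(\emph{$\rho$ is least.})
Let $u$ be a fixed point.
Then $S(q)=\sem{q}_u$ solves \eqref{eq:paths}.
At a variable, this is $u=\Fsw(u)$ combined with (P3) and
\eqref{eq:expansion}.
At $\TT$, it holds because $u(\Vtt)=I(\Vtt)\cup T=T$ and
$\pre_{(\TT,\emptyset)}(T)\subseteq T$.
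At any other state, it is \eqref{eq:expansion} by (P4).
Therefore $P\subseteq S$, and so $\rho\subseteq u$.

\smallskip
Since $\lfp(\Fsw)=\rho$, Definition~\ref{def:sat} says that
$w\models\sigma$ iff
\[
  (q_0,c_0)\vdash^*(x_1,c_1)\vdash^*(x_2,c_2)\vdash^*\cdots
  \quad\text{for some $x_n\in F$ and $c_0<c_1<c_2<\cdots$.}
\]
As $F$ is finite, such a chain has an infinite subsequence on which $x_n$
is constant, so $\calA$ accepts~$w$.
Conversely, a chain witnessing acceptance has this form once its first
accepting pair is skipped.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:to-ra}]
Conditions (P1) and (P2) hold by construction.
The three forms of rules give the states $V$, $\psi_1\lor\psi_2$ and
$\dia{\phi,R}\psi$ the expansions $\sigma(V)$, $\psi_1\lor\psi_2$ and
$\dia{\phi,R}\psi$, respectively, and the last two forms lead to proper
subformulas.
So $\calA_\sigma$ presents $\sigma$, and Lemma~\ref{lemma:main} applies.
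\end{proof}

\section{Transformation from \Buchi\ RA into $\mufo$-calculus}
\label{sec:to-mu}

\begin{theorem}
\label{th:to-mu}
Let $\calA=(Q,q_0,\delta,F)$ be any $k$-BRA; it may have
$\varepsilon$-rules and states without outgoing rules.
Regard the states as variables, take a new variable $\Vtt$, and let
$\Var=Q\cup\{\Vtt\}$ and $\Varo=F\cup\{\Vtt\}$.
With main variable $q_0$, define $\sigma(\Vtt)=\TT$ and
\[
  \sigma(q)=\dia{\FF,\emptyset}q\ \lor\bigvee_{q\by{a}q'}\dia{a}q'
  \qquad(q\in Q),
\]
where only the first disjunct is present if no rule leaves~$q$.
Then $\sigma$ is a system with $k$ registers, and $L(\sigma)=L(\calA)$.
\end{theorem}

\begin{proof}
The first disjunct of $\sigma(q)$ determines $q$, so the right-hand sides
are pairwise distinct and $\sigma$ meets Definition~\ref{def:system}.
Add to $\calA$ a loop $q\by{(\FF,\emptyset)}q$ at each $q\in Q$, and add
the states $\Vtt$ (accepting) and $\TT$ with the rules $\delta_{\TT}$.
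The loops are never enabled and the new states are unreachable, so the
language is unchanged.
The resulting automaton presents $\sigma$: conditions (P1)--(P3) hold by
construction, and (P4) is vacuous.
Lemma~\ref{lemma:main} applies.
\end{proof}

Theorems~\ref{th:to-ra} and~\ref{th:to-mu} complete the proof that, for
every $k$, systems with $k$ registers and $k$-BRA define the same
languages.

\begin{example}
The $1$-BRA with accepting state $q_2$ and rules
\[
  q_0\by{(\TT,\{1\})}q_1,\qquad q_1\by{(\TT,\emptyset)}q_1,\qquad
  q_1\by{(\Up_1,\emptyset)}q_2,\qquad q_2\by{\varepsilon}q_1
\]
accepts the words whose first data value recurs infinitely often.
Omitting false disjuncts, true guards and empty updates,
Theorem~\ref{th:to-mu} gives
\[
  q_0=\Down_{\{1\}}\neXt q_1,\qquad
  q_1=\neXt q_1\lor(\neXt q_2\land\Up_1),\qquad
  q_2=q_1,\qquad \Vtt=\TT,
\]
with $\Varo=\{q_2,\Vtt\}$.
The $\varepsilon$-rule simply becomes the equation $q_2=q_1$.
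\end{example}

\begin{remark}
The particular constructions of~\cite{TOSS24} are not needed above, but
their correctness also follows.

In \cite[Theorem~1]{TOSS24}, every right-hand side is $V'\lor V''$,
$\dia{\phi,R}V'$ or $\TT$.
The automaton given there is $\calA_\sigma$ with each rule
$V\by{\varepsilon}\sigma(V)$ contracted and $\TT\by{\varepsilon}\Vtt$
dropped; its accepting states are the $\sigma(x)$ with $x\in\Varo$.
A contracted rule is the only rule leaving its source.
For $x\in\Varo\setminus\{\Vtt\}$ it is also the only rule entering
$\sigma(x)$, by Definition~\ref{def:system}.
Contraction therefore preserves the computations that avoid $\TT$,
together with their visits to accepting states.
From $\TT$, both automata accept every word, so their languages agree.

The system of \cite[Theorem~2]{TOSS24} has an extra variable $V_r$ for
each rule $r=(q\by{a}q')$.
Split each such rule into $q\by{\varepsilon}V_r\by{a}q'$ with $V_r$
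non-accepting, and add $\Vtt$, $\TT$ and $\delta_{\TT}$ as above.
This leaves the language unchanged, and the resulting automaton presents
that system.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have reproved the theorem of Takata, Onishi, Senda and Seki that
$\mufo$-calculus and \Buchi\ RA are equally expressive.
Both transformations are instances of one lemma, apply to unrestricted
inputs and keep the number of registers.
A system yields an automaton with one state for each variable or
subformula and at most two rules per state.
An automaton with $n$ states yields a system of $n+1$ equations.
Unlike the original proof, this one has not been checked in a proof
assistant; doing so is left for future work.

\end{document}
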